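\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\xs}{\widehat{x}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\Large\bf EXACT PARAMETER CONDITIONS FOR PARALLEL ITERATIVE
REGULARIZATION OF SYSTEMS OF ACCRETIVE EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\it The parameters for which the implicit parallel iterative
regularization method converges strongly are determined exactly for two classes
of problems: inverse uniformly accretive systems in reflexive spaces with a
uniformly G\^ateaux differentiable norm, and systems of two or more Lipschitz
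accretive equations in $L^p$, $1<p<\infty$. Neither criterion involves a modulus
of the space or of the operators. An exact condition on the noise levels is also
obtained.
\end{abstract}

\section{INTRODUCTION, PRELIMINARIES, AND NOTATION}

A common fixed point of several nonexpansive mappings, or a point satisfying
several convex constraints, can be described as a solution of a system
\begin{equation}\label{sys}
A_i(x)=0,\qquad i=1,\ldots,N,
\end{equation}
with accretive operators $A_i$ on a real Banach space $X\ne\{0\}$. Its solution
set $S$ is always supposed to be nonempty. The implicit parallel iterative
regularization method (PIRM) of Anh and Chung \cite{AC} starts from $x_0\in X$
and computes
\begin{equation}\label{pirm}
A_i(x_n^i)+\Big(\frac{\alpha_n}{N}+\gamma_n\Big)x_n^i=\gamma_nx_n
\quad(i=1,\ldots,N),\qquad x_{n+1}=\frac1N\sum_{i=1}^Nx_n^i ,
\end{equation}
where $\alpha_n,\gamma_n>0$. \emph{Throughout the paper we assume that
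$\inf_n\gamma_n>0$}, and we write $\tau_n=1/\gamma_n$ and
$\eps_n=\alpha_n\tau_n/N$.

Anh, Buong and Hieu \cite[Theorem 2.1]{ABH} proved strong convergence of
\eqref{pirm} for $\varphi$-inverse uniformly accretive operators with
$\varphi(s,t)/t$ coercive in $t$. Their space is either uniformly convex and
uniformly smooth, or smooth and reflexive with an approximation property and a
continuous, sequentially weakly continuous duality mapping. Their parameters
satisfy
\begin{equation}\label{old}
\begin{gathered}
\alpha_n\to0,\qquad \gamma_n\to\infty,\qquad \sum_n\alpha_n\tau_n=\infty,\\
\frac{\gamma_n|\alpha_{n+1}-\alpha_n|}{\alpha_n^2}\to0,\qquad
\frac{\rho_X(\tau_n)\,\varphi_R^{-1}(3R^2\alpha_n/2)}{\alpha_n\tau_n}\to0,
\end{gathered}
\end{equation}
where $\rho_X$ is the modulus of smoothness, $\varphi_R=\varphi(R,\cdot)$, and
$R$ is at least twice the norm of the limit.

Method \eqref{pirm} is a Halpern-type iteration with resolvent steps close to
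$\tau_n$. Slow variation conditions were removed from Halpern's iteration by
Suzuki \cite{Suz} for averaged mappings, and by Aoyama and Toyoda \cite{AT} for
resolvents in uniformly convex spaces with steps bounded away from zero. For the
corresponding flow in Hilbert space, Cominetti, Peypouquet and Sorin \cite{CPS}
showed that such conditions can be dropped for subdifferentials but not for all
monotone operators.

The closest result for vanishing steps is that of Sulaver \cite{Sul}. It concerns
a viscosity iteration in Hilbert space, to which the Hilbert space case of
\eqref{pirm} reduces in a product space. In our notation, convergence is proved
there when $\eps_n\to0$, $\sum\eps_n=\infty$ and
\begin{equation}\label{sul}
\sum_{\{n:\ \eps_n\ge\xi\tau_n^\nu\}}\eps_n<\infty\quad\text{for every }\xi>0,
\end{equation}
with $\nu=1$ for inverse strongly monotone or potential problems and $\nu=2$ for
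monotone ones. Both exponents are shown in \cite{Sul} to be optimal.

We obtain conditions that are necessary as well as sufficient, and we obtain them
in Banach spaces. For nonnegative sequences write
\[
\{a_n\}\prec\{b_n\}\qquad\text{if}\qquad
\lim_{m\to\infty}\ \sup_{n\ge m}\
\frac{\sum_{k=m}^na_k}{1+\sum_{k=m}^nb_k}=0 .
\]
This holds, in particular, when $a_n=o(b_n)$. For $\nu=1,2$ consider the condition
\[
\sum_n\alpha_n\tau_n=\infty\qquad\text{and}\qquad
\{\alpha_n\tau_n\}\prec\{\tau_n^\nu\}.\tag{P$_\nu$}
\]
Our main results are the following.
\begin{itemize}
\item In a reflexive space with a uniformly G\^ateaux differentiable norm,
\eqref{pirm} converges to the distinguished solution \eqref{vi} of every inverse
uniformly accretive system if and only if (P$_1$) holds
(Theorem~\ref{thm1}). Both classes of spaces in \cite{ABH} are covered,
coercivity is not needed, and \eqref{old} can be cut down to $\alpha_n\to0$ and
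$\sum\alpha_n\tau_n=\infty$.
\item In $L^p$, $1<p<\infty$, inverse uniform accretivity can be abandoned. For
Lipschitz accretive systems with $N\ge2$ the exact condition is (P$_2$), for every
$p$ (Theorem~\ref{thm2}). For $p>2$ the modulus of convexity gives only the
exponent $p$; the exponent $2$ comes from a rigidity property of accretive
operators (Lemma~\ref{rigid}).
\end{itemize}
The relation $\prec$ in (P$_\nu$) is strictly weaker than \eqref{sul}
(Example~\ref{sparse}), so for method \eqref{pirm} both results go beyond
\cite{Sul} even in Hilbert space.

We now fix the terminology. All spaces are smooth and $J$ is the normalized
duality mapping, so that
\begin{equation}\label{sub}
\|x\|^2\ge\|y\|^2+2\ip{x-y}{J(y)}\qquad(x,y\in X).
\end{equation}
The modulus of convexity is
$\delta_X(t)=\inf\{1-\|x+y\|/2:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\}$. The letter $C$
denotes constants that do not depend on the running indices.

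\begin{definition}
The space $X$ satisfies \emph{condition} (X) if it is reflexive and smooth and,
for each $u\in X$, the function $x\mapsto\ip{u}{J(x)}$ is uniformly continuous on
bounded sets.
\end{definition}

This is the usual reformulation of reflexivity together with uniform G\^ateaux
differentiability of the norm. It holds in every uniformly smooth space. It also
holds in every smooth reflexive space with sequentially weakly continuous $J$.
Indeed, let $\{x_j\}$ be bounded and $x_j-y_j\to0$. Every subsequence has a
further one along which $x_j$ and $y_j$ have a common weak limit, and therefore
$J(x_j)-J(y_j)\rightharpoonup0$.

\begin{definition}
A possibly set-valued operator $A$ in $X$ is \emph{accretive} if
$\ip{u-v}{J(x-y)}\ge0$ whenever $u\in A(x)$, $v\in A(y)$. It is
\emph{$m$-accretive} if, moreover, $I+rA$ is onto for all $r>0$. Following
\cite{ABH}, a continuous $A:X\to X$ is \emph{inverse uniformly accretive} if
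\[
\ip{A(x)-A(y)}{J(x-y)}\ge\varphi(R,\|A(x)-A(y)\|)\qquad(\|x\|,\|y\|\le R)
\]
for all $R>0$, where $\varphi(R,\cdot)$ is continuous, strictly increasing and
vanishes at $0$.
\end{definition}

A continuous accretive operator $A:X\to X$ is $m$-accretive \cite{Mar}. The
resolvents $R_r^A=(I+rA)^{-1}$ of an $m$-accretive operator are nonexpansive,
have $A^{-1}(0)$ as their fixed point set, and satisfy
$\|x-R_r^Ax\|\le r\|v\|$ for $v\in A(x)$.

\begin{definition}
An $m$-accretive operator $A$ is \emph{of order $\nu$} if, for every zero $w$ of
$A$ and all bounded sequences $y_j\in X$, $r_j>0$,
\[
\frac{\|y_j-w\|^2-\|R^A_{r_j}y_j-w\|^2}{r_j^{\nu}}\to0
\qquad\text{implies}\qquad\frac{y_j-R^A_{r_j}y_j}{r_j}\to0 .
\]
\end{definition}

\begin{lemma}\label{loss}
Let $A$ be $m$-accretive, $0\in A(w)$, $y\ne w$, $x=R_r^Ay$ and $v=(y-x)/r$. Then
\begin{equation}\label{loss2}
\|y-w\|^2-\|x-w\|^2\ge\|y-w\|^2\,\delta_X\big(r\|v\|/\|y-w\|\big).
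\end{equation}
If $A$ is inverse uniformly accretive and $R\ge\|w\|+\|y-w\|$, then
\begin{equation}\label{loss1}
\|y-w\|^2-\|x-w\|^2\ge2r\varphi(R,\|v\|).
\end{equation}
Hence inverse uniformly accretive operators are of order $1$. If
$\delta_X(t)\ge ct^q$ with $c>0$ and $q\ge2$, all $m$-accretive operators are of
order $q$.
\end{lemma}

\begin{proof}
Since $v\in A(x)$, we have
$\|x-w\|\le\|x-w+\frac r2v\|=\frac12\|(x-w)+(y-w)\|$. The right side is at most
$(1-\delta)\|y-w\|$, where $\delta$ is the value of $\delta_X$ in \eqref{loss2},
and $1-(1-\delta)^2\ge\delta$. By \eqref{sub}, the left side of \eqref{loss1} is
at least $2r\ip{v}{J(x-w)}$. The last two assertions follow directly.
\end{proof}

The next lemma is a variant of the theorems of Reich \cite{Rei} and of Takahashi
and Ueda \cite{TU}. We include the classical argument because we also need it
without strict convexity.

\begin{lemma}\label{path}
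Let $X$ satisfy {\rm(X)}, and let $T:X\to X$ be nonexpansive with fixed point set
$F\ne\emptyset$. Suppose that $X$ is strictly convex, or that
$\|Ty-w\|<\|y-w\|$ for all $w\in F$, $y\notin F$. Let $a\in X$.
\begin{enumerate}
\item[\rm i)] As $t\to0^+$, the solution of $z_t=ta+(1-t)Tz_t$ converges strongly
to the unique point $Q_Fa\in F$ such that $\ip{a-Q_Fa}{J(w-Q_Fa)}\le0$ for all
$w\in F$. The mapping $Q_F$ is a nonexpansive retraction onto $F$ and depends only
on $F$.
\item[\rm ii)] If $\{u_j\}$ is bounded and $u_j-Tu_j\to0$, then
$\|u_j-Q_Fa\|\le\|u_j-a\|+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality and the accretivity of $I-T$ give, for $u\in X$ and
$w\in F$,
\begin{equation}\label{zt}
\|u-z_t\|\le\|u-a\|+t^{-1}\|u-Tu\|,\qquad\ip{z_t-a}{J(z_t-w)}\le0 .
\end{equation}
So $\{z_t\}$ is bounded and $z_t-Tz_t\to0$. Let $t_j\to0$, take a free ultrafilter
$\mathcal U$, and set $g(y)=\lim_{\mathcal U}\|z_{t_j}-y\|^2$. The function $g$ is
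continuous, convex and coercive, and $g(Ty)\le g(y)$. Its minimizers thus form a
nonempty, weakly compact, convex, $T$-invariant set. Let $y$ be a point of this
set nearest to a fixed $w\in F$. Then $Ty$ is also a nearest point, so $y\in F$
under either hypothesis.

For $h>0$, the inequality $g(y)\le g(y+h(a-y))$ and \eqref{sub} give
\[
\lim_{\mathcal U}\ip{a-y}{J(z_{t_j}-y-h(a-y))}\le0 .
\]
By (X) this remains true for $h=0$. Adding the second inequality of \eqref{zt}
with $w=y$, we get $g(y)=0$. Hence a subsequence of $\{z_{t_j}\}$ tends to $y$,
and by \eqref{zt} the point $y$ solves the variational inequality in i). Adding
the inequalities for two solutions shows that they coincide, so $z_t\to y$. Each
mapping $a\mapsto z_t$ is nonexpansive and fixes $F$, which completes i). For ii),
put $u=u_j$ in \eqref{zt}, let $j\to\infty$, and then let $t\to0$.
\end{proof}

\begin{lemma}\label{diff}
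Let $X$ satisfy {\rm(X)}, let $U\subset X$ be bounded and $x\in X$. There is a
function $\omega\ge0$ with $\omega(h)\to0$ as $h\to0^+$ such that, for $0<h<1$,
$u\in U$ and $w\in X$,
\[
\|w-x\|\le h^2,\quad\|u-w\|\le\|u-(1-h)x\|+h^2
\quad\Longrightarrow\quad\ip{-w}{J(u-w)}\le\omega(h).
\]
\end{lemma}

\begin{proof}
Put $u'=u-(1-h)x$. Then $\|u'-hx\|=\|u-x\|\le\|u'\|+2h^2$, so \eqref{sub} gives
$\ip{-x}{J(u')}\le Ch$. Since $\|u'-(u-w)\|\le Ch$ and $\|w-x\|\le h^2$, the claim
follows from (X).
\end{proof}

The last lemma of this section uses a last-index argument of the kind found in
Maing\'e \cite{Mai}.

\begin{lemma}\label{seq}
Let $\lambda_n\ge0$, $\sigma_n>0$, $\sum\sigma_n=\infty$, $\eta,b_n\in\mathbb R$, and
\[
\lambda_{n+1}\le\lambda_n+\sigma_n(\eta-\lambda_{n+1})+b_n .
\]
Suppose that $\sum_{k=m}^nb_k\le\theta_m$ for all large $m$ and all $n\ge m$, where
$0\le\theta_m\to0$. Then $\limsup\lambda_n\le\eta$.
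\end{lemma}

\begin{proof}
For large $m$ we have
$\lambda_{n+1}\le\lambda_m+\theta_m-\sum_{k=m}^n\sigma_k(\lambda_{k+1}-\eta)$.
Let $\xi>0$. As $\sum\sigma_k=\infty$, there are infinitely many $m$ with
$\lambda_m\le\eta+\xi$. If $m(n)$ is the largest of them not exceeding $n$, then
$m(n)\to\infty$ and $\lambda_n\le\eta+\xi+\theta_{m(n)}$.
\end{proof}

Section 2 contains the basic estimates for \eqref{pirm} and treats inverse
uniformly accretive systems, first with exact and then with noisy data. Section 3
deals with operators that need not be inverse uniformly accretive.

\section{SYSTEMS WITH INVERSE UNIFORMLY ACCRETIVE OPERATORS}

In \cite{ABH}, coercivity serves to make the operators bounded. We first show that
they are bounded in any case.

\begin{lemma}\label{bdd}
An inverse uniformly accretive operator $A$ is uniformly continuous, and hence
bounded, on every ball.
\end{lemma}

\begin{proof}
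Let $\|x\|,\|y\|\le R$ and $\|A(x)-A(y)\|\ge t>0$. By continuity, the segment
$[x,y]$ contains a point $z$ with $\|A(x)-A(z)\|=t$. Then
$\varphi(R,t)\le t\|x-z\|$, so $\|x-y\|\ge\varphi(R,t)/t$.
\end{proof}

The next two lemmas are needed in Section 3 as well, so we prove them under either
of two sets of hypotheses.

\medskip\noindent{\bf Conditions (A).} {\it $X$ satisfies {\rm(X)}, and the $A_i$
are inverse uniformly accretive.}

\smallskip\noindent{\bf Conditions (B).} {\it $X$ satisfies {\rm(X)} and is
uniformly convex, and the $A_i$ are $m$-accretive.}

\medskip\noindent
In case (B) the operators may be set-valued; \eqref{sys} and \eqref{pirm} are then
read as inclusions. We call $\{u_j\}$ an \emph{approximate solution} if it is
bounded and $u_j-R_1^{A_i}u_j\to0$ for every $i$. Adding a null sequence preserves
this property.

\begin{lemma}\label{sol}
Under {\rm(A)} or {\rm(B)}, there is a unique $\xs\in S$ with
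\begin{equation}\label{vi}
\ip{\xs}{J(\xs-w)}\le0\qquad\text{for all }w\in S,
\end{equation}
and $Q_S((1-h)\xs)=\xs$ for $0<h\le1$. Every approximate solution $\{u_j\}$
satisfies
\begin{gather}
\|u_j-Q_Sa\|\le\|u_j-a\|+o(1)\qquad\text{for each }a\in X,\label{as1}\\
\limsup_j\ip{-\xs}{J(u_j-\xs)}\le0 .\label{as2}
\end{gather}
\end{lemma}

\begin{proof}
Let $T=\frac1N\sum_iR_1^{A_i}$. By Lemma~\ref{loss}, $\|Ty-w\|<\|y-w\|$ for
$w\in S$ and $y\notin S$. So $S$ is the fixed point set of $T$, and
Lemma~\ref{path} applies. It gives \eqref{vi} for $\xs=Q_S0$, the identity
$Q_S((1-h)\xs)=\xs$, and \eqref{as1}. To get \eqref{as2}, take $a=(1-h)\xs$ in
\eqref{as1}, apply Lemma~\ref{diff} with $w=x=\xs$, and let $h\to0$.
\end{proof}

The point $\xs$ is the limit identified in \cite{ABH}. Inequalities like
\eqref{as2} are standard in the study of Halpern's iteration; see \cite{ST}.

Put $y_n=x_n/(1+\eps_n)$ and $r_n=\tau_n/(1+\eps_n)$. Then
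$x_n^i=R_{r_n}^{A_i}y_n$ and $v_n^i:=(y_n-x_n^i)/r_n\in A_i(x_n^i)$, whence
\begin{equation}\label{res}
\|y_n-R_1^{A_i}y_n\|\le2\|y_n-x_n^i\|+\|v_n^i\|=(1+2r_n)\|v_n^i\| .
\end{equation}
For $w\in S$ we have
\[
\|x_{n+1}-w\|\le\max_i\|x_n^i-w\|\le\|y_n-w\|
\le\frac{\|x_n-w\|+\eps_n\|w\|}{1+\eps_n},
\]
so $\{x_n\}$, $\{y_n\}$ and $\{x_n^i\}$ are bounded. Given $w\in S$, set
\[
\lambda_n=\|x_n-w\|^2,\qquad c_n=\ip{-w}{J(y_n-w)},\qquad
d_n=\|y_n-w\|^2-\|x_{n+1}-w\|^2 .
\]
By convexity of the squared norm,
\begin{equation}\label{dn}
Nd_n\ge\|y_n-w\|^2-\|x_n^i-w\|^2\ge0\qquad(i=1,\ldots,N).
\end{equation}
Since $x_n-y_n=\eps_ny_n$, inequality \eqref{sub} gives
$\lambda_n\ge(1+2\eps_n)\|y_n-w\|^2-2\eps_nc_n$. Consequently
\begin{equation}\label{rec}
\lambda_{n+1}\le\lambda_n+2\eps_n(c_n-\lambda_{n+1})-d_n .
\end{equation}

Condition (P$_\nu$) does not compare $\eps_n$ with $\tau_n^\nu$ at any single
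index. The following lemma shows that it is enough to examine iterates lying in
short intervals between two approximate solutions.

\begin{lemma}\label{window}
Assume {\rm(A)} or {\rm(B)}. Let all $A_i$ be of order $\nu$, let {\rm(P$_\nu$)}
hold, and let $w\in S$. Then there are indices $m_j\le k_j\le n_j$, with
$m_j\to\infty$, such that
\begin{enumerate}
\item[\rm i)] $\{x_{m_j}\}$ and $\{x_{n_j}\}$ are approximate solutions;
\item[\rm ii)] $\sum_{k=m_j}^{n_j-1}(\tau_k^\nu+\eps_k+d_k)\to0$;
\item[\rm iii)] $\limsup_n\|x_n-w\|^2\le\limsup_j\ip{-w}{J(x_{k_j}-w)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $s_k=\tau_k^\nu$ is bounded, and (P$_\nu$) implies $\sum s_k=\infty$
and $\eps_k\to0$. Divide the nonnegative integers into consecutive blocks
$I_0,I_1,\ldots$ with $1\le\sum_{k\in I_l}s_k\le1+\sup_ks_k$. For $l\ge1$ put
$I_l^+=I_{l-1}\cup I_l\cup I_{l+1}$ and $D_l=\sum_{k\in I_l^+}d_k$. By (P$_\nu$),
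\begin{equation}\label{block}
\sum_{k\in I_l^+}\eps_k\to0\qquad(l\to\infty).
\end{equation}
Let $\Lambda=\limsup\lambda_n$. We claim that for every $j\ge1$ there are
$l_j\ge j$ and $k_j\in I_{l_j}$ with
\begin{equation}\label{claim}
c_{k_j}>\Lambda-1/j,\qquad D_{l_j}<1/j^2 .
\end{equation}
Suppose this fails for some $j$. Put $\eta=\Lambda-1/j$ and
$\beta_l=2\sum_{k\in I_l}\eps_k\max\{c_k-\eta,0\}$. For $l\ge j$, either
$\beta_l=0$ or $D_l\ge1/j^2$. Since $\beta_l\to0$ by \eqref{block}, we have
$\beta_l\le D_l/3$ for all large $l$. Among the blocks meeting an interval
$[m,n]$, all but at most four satisfy $I_l^+\subset[m,n]$, and no index lies in
more than three sets $I_l^+$. So for large $m$ and all $n\ge m$,
\[
\sum_{k=m}^n\big(2\eps_k(c_k-\eta)-d_k\big)\le4\sup\{\beta_l:\max I_l\ge m\}.
\]
The right side tends to $0$. Lemma~\ref{seq}, applied to \eqref{rec} with
$\sigma_n=2\eps_n$, gives $\Lambda\le\eta$. This contradiction proves the claim.

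Let $a<k_j$ be the largest index with $\sum_{k=a}^{k_j-1}s_k\ge1/j$, and let
$b\ge k_j$ be the smallest index with $\sum_{k=k_j}^bs_k\ge1/j$. Both belong to
$I_{l_j}^+$. By \eqref{claim}, each of the intervals $[a,k_j-1]$ and $[k_j,b]$
contains an index $k$ with $d_k\le s_k/j$. Call these indices $m_j-1$ and $n_j$.
Then $\sum_{k=m_j}^{n_j-1}s_k<2/j$, and ii) follows from \eqref{block} and
\eqref{claim}.

Since $r_k/\tau_k\to1$ and $A_i$ is of order $\nu$, \eqref{dn} shows that
$v_k^i\to0$ along $k=m_j-1$ and along $k=n_j$. By \eqref{res}, $\{y_{m_j-1}\}$ and
$\{y_{n_j}\}$ are approximate solutions. The identities
$x_{k+1}=y_k-\frac{r_k}N\sum_iv_k^i$ and $x_k=y_k+\eps_ky_k$ now give i). Finally,
iii) follows from \eqref{claim}, $x_k-y_k\to0$ and (X).
\end{proof}

\begin{theorem}\label{thm1}
Let $X$ satisfy {\rm(X)}, and let $N\ge1$. The following are equivalent.
\begin{enumerate}
\item[\rm a)] Condition {\rm(P$_1$)} holds.
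\item[\rm b)] For every consistent system of $N$ inverse uniformly accretive
operators on $X$ and every $x_0\in X$, the sequence \eqref{pirm} converges strongly
to $\xs$.
\end{enumerate}
In particular, if $\alpha_n\to0$, then {\rm b)} holds if and only if
$\sum\alpha_n/\gamma_n=\infty$.
\end{theorem}

\begin{proof}
Assume a). By Lemma~\ref{loss} we may apply Lemma~\ref{window} with $\nu=1$ and
$w=\xs$. Lemma~\ref{bdd} gives $\|x_{k+1}-x_k\|\le C(\tau_k+\eps_k)$, so
$x_{k_j}-x_{n_j}\to0$ by part ii). Thus $\{x_{k_j}\}$ is an approximate solution.
Part iii) and \eqref{as2} yield $x_n\to\xs$.

Assume b), and fix a unit vector $e$. If all $A_i=0$ and $x_0=e$, then $\xs=0$ and
$x_n=e\prod_{k<n}(1+\eps_k)^{-1}$. Hence $\sum\eps_k=\infty$. If all $A_i(x)=x-e$,
then $t_k:=\ip{x_k}{J(e)}\to1$ and
\[
\eps_kt_{k+1}=t_k-t_{k+1}+\tau_k(1-t_{k+1}).
\]
Put $\theta_m=\sup_{k\ge m}|1-t_k|$. Summation gives
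$(1-\theta_m)\sum_{k=m}^n\eps_k\le\theta_m(2+\sum_{k=m}^n\tau_k)$, and (P$_1$)
follows.
\end{proof}

\begin{example}
Let $\alpha_n=(n+1)^{-a}$ and $\gamma_n=(n+1)^b$, with $a>0$ and $b\ge0$. Then
(P$_1$) means $b\le1-a$. For $A_i=I-T_i$ with $T_i$ nonexpansive on $l^p$,
$p\ge2$, the conditions obtained in \cite{ABH} read $a(p-1)/p<b<1-a$.
\end{example}

\begin{example}\label{sparse}
Let $\gamma_n=(n+1)^{1/4}$. Put $\alpha_n=1$ if $n$ is a perfect square and
$\alpha_n=2^{-n}$ otherwise. Then $\sum\alpha_n\tau_n=\infty$. As
$\sum_{l^2\le k<(l+1)^2}\tau_k^2\ge1$, an interval $[m,n]$ contains at most
$1+\sum_{k=m}^n\tau_k^2$ squares. Hence
\[
\sum_{k=m}^n\alpha_k\tau_k\le\tau_m\Big(1+\sum_{k=m}^n\tau_k^2\Big)+2^{1-m}.
\]
So (P$_2$) and (P$_1$) hold, although $\alpha_n\not\to0$ and \eqref{sul} fails for
both values of $\nu$.
\end{example}

We pass to noisy data. Suppose that at step $n$ only accretive operators
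$A_{n,i}:X\to X$ are available, with
\begin{equation}\label{noise}
\|A_{n,i}(x)-A_i(x)\|\le h_ng(\|x\|)+\delta_n ,
\end{equation}
where $h_n,\delta_n\ge0$ and $g\ge0$ is nondecreasing. Let $z_n,z_n^i$ satisfy
\eqref{pirm} with $A_{n,i}$ in place of $A_i$. Such sequences exist, for instance,
when the $A_{n,i}$ are continuous. The requirement in \cite{ABH} is
$(h_n+\delta_n)/\alpha_n\to0$, which implies \eqref{nc} below.

\begin{theorem}\label{thmnoise}
Assume {\rm(A)}, {\rm(P$_1$)} and \eqref{noise}. If
\begin{equation}\label{nc}
\{(h_n+\delta_n)\tau_n\}\prec\{\alpha_n\tau_n\},
\end{equation}
then $z_n\to\xs$. Conversely, if $z_n\to\xs$ for all such systems and all
perturbations satisfying \eqref{noise} with $g\equiv1$, then \eqref{nc} holds.
\end{theorem}

\begin{proof}
Take $x_0=z_0$. Subtract the equations for $z_n^i$ and $x_n^i$, pair the result
with $J(z_n^i-x_n^i)$, and use the accretivity of $A_{n,i}$ and the boundedness of
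$\{x_n^i\}$. Averaging over $i$, we get
\[
(1+\eps_n)\|z_{n+1}-x_{n+1}\|\le\|z_n-x_n\|+C(h_n+\delta_n)\tau_n .
\]
For any $\eta>0$, \eqref{nc} allows us to apply Lemma~\ref{seq} with
$\sigma_n=\eps_n$ and $b_n=C(h_n+\delta_n)\tau_n-\eta\eps_n$. Thus $z_n-x_n\to0$,
and Theorem~\ref{thm1} gives $z_n\to\xs$.

For the converse let $A_i=0$, $A_{n,i}\equiv-(h_n+\delta_n)e$ with $\|e\|=1$, and
$z_0=0$. Then $z_k=t_ke$, where $t_k\to0$ and
$(h_k+\delta_k)\tau_k=t_{k+1}-t_k+\eps_kt_{k+1}$. Summation over $[m,n]$ gives
\eqref{nc}.
\end{proof}

\section{SYSTEMS WITH GENERAL ACCRETIVE OPERATORS}

Without inverse uniform accretivity, the equation $\sum_iA_i(x)=0$ may have
solutions outside $S$, so the reduction of \eqref{sys} to this equation, on which
\cite{ABH} relies, is no longer available. Most of this section uses the following
hypotheses.

\medskip\noindent{\bf Conditions (C).}
\begin{itemize}
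\item[C1.] {\it $X$ is a closed subspace of a space $L^p(\mu)$, $1<p<\infty$.}
\item[C2.] {\it The operators $A_i:X\to X$ are accretive. On bounded sets they are
uniformly continuous if $p\ge2$, and Lipschitz continuous if $p<2$.}
\end{itemize}
Hilbert spaces, $l^p$, and the Sobolev spaces $W_p^m$ with their usual norms
satisfy C1. Under C1 the space is uniformly smooth and
$\delta_X(t)\ge ct^{\max\{2,p\}}$, and for $p\ge2$
\begin{equation}\label{smooth}
\|x+u\|^2\le\|x\|^2+2\ip{u}{J(x)}+(p-1)\|u\|^2 ;
\end{equation}
see \cite{Xu}. In particular, (C) implies (B). We write
\[
\psi(t)=|t|^{p-1}\operatorname{sgn}t,\qquad[u,x]=\int u\,\psi(x)\,d\mu .
\]
For $x\ne0$ we have $[u,x]=\|x\|^{p-2}\ip{u}{J(x)}$, so accretivity means that
$[A(x)-A(y),x-y]\ge0$.

For $p>2$, a perturbation of size $r$ supported off the support of a unit vector
changes its norm by only $O(r^p)$. The next proof shows that an accretive operator
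cannot make use of these flat directions.

\begin{lemma}\label{rigid}
Let {\rm C1} hold, and let $A:X\to X$ be accretive and uniformly continuous on
bounded sets. Then $A$ is of order $2$.
\end{lemma}

\begin{proof}
For $p\le2$ this is contained in Lemma~\ref{loss}. Let $p>2$. After a translation,
the zero under consideration is $w=0$. Let $y_j$ and $r_j$ be bounded,
$x_j=R^A_{r_j}y_j$, and $\|y_j\|^2-\|x_j\|^2=o(r_j^2)$. We must show that
$A(x_j)\to0$.

Suppose instead, after passing to a subsequence, that $\inf_j\|A(x_j)\|>0$.
Continuity at $0$ gives $\inf_j\|x_j\|>0$, so $\|y_j\|-\|x_j\|=o(r_j^2)$. Since $A$
is of order $p$ by Lemma~\ref{loss}, no subsequence of $\{r_j\}$ is bounded away
from zero. Thus $r_j\to0$.

\emph{Step 1.} We show that
\begin{equation}\label{disj}
\int|x_j|^{p-2}|A(sx_j)|^2d\mu\to0\qquad\text{for each }s\in(0,1).
\end{equation}
Let $u_j=R^A_{r_j}(sy_j)$. Since $\|x_j-u_j\|\le(1-s)\|y_j\|$,
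\[
\|sy_j\|\ge\|u_j\|\ge\|x_j\|-(1-s)\|y_j\|=\|sy_j\|-o(r_j^2).
\]
Convexity of $t\mapsto t^{p/2}$ gives, for real $\xi,\zeta$,
\[
|\xi+\zeta|^p\ge|\xi|^p+p\,\psi(\xi)\zeta+\tfrac p2|\xi|^{p-2}\zeta^2 .
\]
Apply this to $sy_j=u_j+r_jA(u_j)$ and use $[A(u_j),u_j]\ge0$. We obtain
\[
\tfrac p2\,r_j^2\int|u_j|^{p-2}|A(u_j)|^2d\mu\le\|sy_j\|^p-\|u_j\|^p=o(r_j^2).
\]
Moreover $u_j-sx_j=r_j(sA(x_j)-A(u_j))\to0$, and hence $A(u_j)-A(sx_j)\to0$. By
H\"older's inequality, $(x,v)\mapsto\int|x|^{p-2}v^2d\mu$ is uniformly continuous
on bounded subsets of $L^p\times L^p$. This proves \eqref{disj}. By the
Cauchy--Schwarz inequality it follows that
\begin{equation}\label{orth}
[A(sx_j),x_j]\to0\qquad\text{for each }s\in(0,1).
\end{equation}

\emph{Step 2.} For $s,t\in[0,1]$ put $H(s,t)=\limsup_j\|A(tx_j)-A(sx_j)\|$. We show
that there is a constant $M$ such that
\begin{equation}\label{holder}
H(s,t)\le M\big(|s-t|/a\big)^{p-1}\qquad(0<a<1/4,\ \ s,t\in[2a,1-2a]).
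\end{equation}
Fix such $a,s,t$, and $b\in(0,1]$. Put $h_j=A(tx_j)-A(sx_j)$ and
$g_j=A(sx_j+bh_j)$. By \eqref{disj},
\[
\big\|\min\{|x_j|,|h_j|\}\big\|^p\le\int|x_j|^{p-2}h_j^2\,d\mu\to0 .
\]
We combine this with H\"older's inequality and the scalar estimate
\[
|\psi(\xi+\zeta)-\psi(\xi)-\psi(\zeta)|
\le C\min\{|\xi|,|\zeta|\}\,(|\xi|+|\zeta|)^{p-2}.
\]
It follows that, for each $\sigma\in[-1,1]$,
\[
\psi(\sigma x_j+bh_j)-\psi(\sigma)\psi(x_j)-b^{p-1}\psi(h_j)\to0
\quad\text{in }L^{p/(p-1)} .
\]
Now let $t'\in(0,1)$. Accretivity at the points $sx_j+bh_j$ and $t'x_j$, together
with \eqref{orth}, gives
\begin{equation}\label{test}
0\le\psi(s-t')[g_j,x_j]+b^{p-1}[g_j-A(t'x_j),h_j]+o(1).
\end{equation}
As $A$ is bounded on balls, $\|g_j-A(t'x_j)\|\le M$ with $M$ independent of
$j,a,b,s,t,t'$. The two choices $t'=s\pm a$ in \eqref{test} yield
\[
a^{p-1}\big|[g_j,x_j]\big|\le Mb^{p-1}\|h_j\|^{p-1}+o(1).
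\]
Next take $t'=t$ in \eqref{test}, write $g_j-A(tx_j)=g_j-A(sx_j)-h_j$, and divide
by $b^{p-1}$. With $\kappa(b)=\sup_j\|g_j-A(sx_j)\|$ we get
\[
\|h_j\|^p\le\Big(M\big(|s-t|/a\big)^{p-1}+\kappa(b)\Big)\|h_j\|^{p-1}+o(1).
\]
By uniform continuity, $\kappa(b)\to0$ as $b\to0$. Letting $j\to\infty$ and then
$b\to0$ proves \eqref{holder}.

\emph{Step 3.} The function $H$ satisfies the triangle inequality. Dividing the
interval between $s$ and $t$ into $n$ equal parts, we deduce from \eqref{holder}
that $H(s,t)\le Ma^{1-p}n^{2-p}$. Since $p>2$, $H$ vanishes on $(0,1)^2$. By
uniform continuity of $A$, the function $H$ is continuous on $[0,1]^2$. Therefore
$\limsup_j\|A(x_j)\|=H(0,1)=0$, a contradiction.
\end{proof}

When $\nu=2$, the sums of $\tau_k$ over the intervals of Lemma~\ref{window} may be
large, so the iterates need not stay close to each other there. We control them by
comparison with the proximal point method for $B=\frac1N\sum_iA_i$. This operator
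is continuous and accretive, hence $m$-accretive.

\begin{lemma}\label{comp}
Assume {\rm(C)}. For every bounded $U\subset X$ there is a constant $C$ such that
\[
\|x_{k+1}-R^B_{r_k}u\|^2\le\|x_k-u\|^2+C(\eps_k+\tau_k^2)\qquad(u\in U,\ k\ge0).
\]
\end{lemma}

\begin{proof}
The points $u'=R^B_{r_k}u$ form a bounded set because $B$ has a zero. As
$\|x_k-y_k\|\le C\eps_k$, it suffices to show that
$\|x_{k+1}-u'\|^2\le\|y_k-u\|^2+Cr_k^2$.

Let $p<2$. We have $\|x_{k+1}-x_k^i\|\le Cr_k$ and
\[
x_{k+1}+r_kB(x_{k+1})=y_k+\frac{r_k}N\sum_i\big(A_i(x_{k+1})-A_i(x_k^i)\big).
\]
The Lipschitz condition gives $\|x_{k+1}-u'\|\le\|y_k-u\|+Cr_k^2$, which is enough.

Let $p\ge2$. Since $u'=R_{r_k}^{A_i}\big(u+r_k(A_i(u')-B(u'))\big)$,
\[
\|x_k^i-u'\|^2\le\|y_k-u-r_k(A_i(u')-B(u'))\|^2 .
\]
Apply \eqref{smooth} and average over $i$. The terms linear in $r_k$ cancel.
\end{proof}

For the necessity of (P$_2$) we need a substitute in $L^p$ for two opposite
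rotations of the Euclidean plane.

\begin{lemma}\label{pair}
Let $1<p<\infty$, and let $e_1,e_2\in L^p(\mu)$ have disjoint supports and
$\|e_1\|^p=\|e_2\|^p=1/2$. Put $e=e_1+e_2$, $v=e_1-e_2$ and
\[
Lx=x-[x,e]\,e,\qquad Wx=[x,e]\,v-(p-1)[x,v]\,e .
\]
Then there is $K>0$ such that both operators $KL\pm W$ are accretive on $L^p(\mu)$.
\end{lemma}

\begin{proof}
We must show that $|[Wx,x]|\le K[Lx,x]$. By homogeneity and continuity we may
assume $[x,e]=1$. On the set $\{e\ne0\}$ introduce the probability measure
$d\pi=|e|^pd\mu$, and write $x=(1+\zeta)e$ and $v=ge$. Then $|g|=1$ and
$\int g\,d\pi=0$. With $\Delta(\zeta)=\psi(1+\zeta)-1$ we have
\begin{align*}
[Lx,x]&=\int(x-e)(\psi(x)-\psi(e))\,d\mu\ge\int\zeta\Delta(\zeta)\,d\pi,\\
[Wx,x]&=\int g\,\big(\Delta(\zeta)-(p-1)\zeta\big)\,d\pi
-(p-1)\int g\zeta\,d\pi\int\Delta(\zeta)\,d\pi .
\end{align*}
The function $\Psi(t)=t(1+t)^{p-2}$ increases on $[0,\infty)$. For real $\zeta$,
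\[
C^{-1}\Psi(|\zeta|)\le|\Delta(\zeta)|\le C\Psi(|\zeta|),\qquad
|\Delta(\zeta)-(p-1)\zeta|\le C\zeta\Delta(\zeta).
\]
Indeed, $\zeta\Delta(\zeta)$ is continuous and positive for $\zeta\ne0$, so it is
enough to compare the two sides as $\zeta\to0$ and as $|\zeta|\to\infty$. The
second estimate bounds the first term of $[Wx,x]$ by $C[Lx,x]$. For the other term,
Chebyshev's integral inequality gives
\[
\int|\zeta|\,d\pi\int\Psi(|\zeta|)\,d\pi\le\int|\zeta|\Psi(|\zeta|)\,d\pi
\le C[Lx,x].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm2}
\begin{enumerate}
\item[\rm a)] Assume {\rm(C)} and {\rm(P$_2$)}. Then, for every $x_0\in X$, the
sequence \eqref{pirm} converges strongly to $\xs$. In particular, this is so if
$\alpha_n\gamma_n\to0$ and $\sum\alpha_n/\gamma_n=\infty$.
\item[\rm b)] Let $X=L^p(\mu)$, $1<p<\infty$, $\dim X\ge2$ and $N\ge2$. If
\eqref{pirm} converges to $\xs$ for every consistent system of $N$ continuous
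affine accretive operators and every $x_0$, then {\rm(P$_2$)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $Z=B^{-1}(0)\supset S$. Lemma~\ref{path}, applied to $R_1^B$, provides the
retraction $Q_Z$. The mapping $G=Q_SQ_Z$ is nonexpansive and its fixed point set is
$S$. Fix $h\in(0,1)$ and put $a=(1-h)\xs$, so that $Q_Sa=\xs$. By Lemma~\ref{path}
applied to $G$, there are $t\in(0,1)$ and $z\in X$ with
\begin{equation}\label{wz}
z=ta+(1-t)w,\qquad w:=Q_SQ_Zz\in S,\qquad\|w-\xs\|\le h^2 .
\end{equation}
By Lemma~\ref{rigid}, we can take indices $m_j\le k_j\le n_j$ as in
Lemma~\ref{window}, for $\nu=2$ and for this point $w$.

We first show that $B(x_{k_j})\to0$. Since
$A_i(R_1^{A_i}x_{m_j})=x_{m_j}-R_1^{A_i}x_{m_j}\to0$, uniform continuity gives
$A_i(x_{m_j})\to0$, and so $B(x_{m_j})\to0$. For each $j$ define
$u^j_{m_j}=x_{m_j}$ and $u^j_{k+1}=R^B_{r_k}u^j_k$ for $k\ge m_j$. These points form
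a bounded set, since $\|u^j_k-w\|\le\|x_{m_j}-w\|$. Also
\[
r_k\|B(u^j_{k+1})\|=\|u^j_k-u^j_{k+1}\|\le r_k\|B(u^j_k)\|,
\]
so $B(u^j_{k_j})\to0$. Lemma~\ref{comp} and Lemma~\ref{window} ii) give
$x_{k_j}-u^j_{k_j}\to0$. Hence $B(x_{k_j})\to0$, and therefore
$x_{k_j}-R_1^Bx_{k_j}\to0$.

We now claim that
\begin{align*}
\|x_{k_j}-w\|&\le\|x_{n_j}-w\|+o(1)\\
&\le\|x_{n_j}-Q_Zz\|+o(1)\\
&\le\|x_{k_j}-Q_Zz\|+o(1)\\
&\le\|x_{k_j}-z\|+o(1).
\end{align*}
The first line follows from $\lambda_k-\lambda_{k+1}\le d_k+C\eps_k$ and
Lemma~\ref{window} ii). The second is \eqref{as1} for the approximate solution
$\{x_{n_j}\}$. The third follows from Lemma~\ref{comp} with $u=Q_Zz$, which is
fixed by every $R^B_{r_k}$, and Lemma~\ref{window} ii). The fourth is
Lemma~\ref{path} ii) for $R_1^B$.

By \eqref{wz}, $\|x_{k_j}-z\|\le t\|x_{k_j}-a\|+(1-t)\|x_{k_j}-w\|$. Since $t$ is
fixed, we conclude that
\[
\|x_{k_j}-w\|\le\|x_{k_j}-(1-h)\xs\|+o(1).
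\]
Let $\omega$ be given by Lemma~\ref{diff} for $U=\{x_n:n\ge0\}$ and $x=\xs$. Then
$\ip{-w}{J(x_{k_j}-w)}\le\omega(h)$ for large $j$. Lemma~\ref{window} iii) and
\eqref{wz} give $\limsup_n\|x_n-\xs\|\le h^2+\omega(h)^{1/2}$. It remains to let
$h\to0$.

b) The zero operators give $\sum\eps_n=\infty$, as in Theorem~\ref{thm1}. Since
$\dim X\ge2$, there are $e_1,e_2$ as in Lemma~\ref{pair}. For $\theta\in(0,1]$ put
\[
A_1(x)=\theta(KL+W)(x-e),\quad A_2(x)=\theta(KL-W)(x-e),\quad A_i=0\ \ (i\ge3).
\]
The kernel of $L$ is spanned by $e$, and $We=v\ne0$. So $S=\{e\}$, and by
hypothesis $x_k\to e$. Let $t_k=[x_k,e]$. Averaging the equations in \eqref{pirm}
and using $[Lx,e]=0$, we find
\begin{equation}\label{nec}
(1+\eps_k)t_{k+1}-t_k=-\frac{\theta\tau_k}{N}\,[W(x_k^1-x_k^2),e].
\end{equation}
With $C$ independent of $\theta$,
\[
\|x_k^1-x_k^2\|=r_k\|A_1(x_k^1)-A_2(x_k^2)\|\le C\tau_k\|y_k-e\|
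\le C\tau_k\big(\|x_k-e\|+\eps_k\big).
\]
As $\{\tau_k\}$ is bounded, we may fix $\theta$ so small that the right side of
\eqref{nec} is at most $\tau_k^2\|x_k-e\|+\eps_k/2$ for all $k$. Put
$\xi_m=\sup_{k\ge m}\|x_k-e\|$, so that $|t_k-1|\le\xi_m$ for $k\ge m$. Summing
\eqref{nec}, we obtain
\[
\Big(\frac12-\xi_m\Big)\sum_{k=m}^n\eps_k\le\xi_m\Big(2+\sum_{k=m}^n\tau_k^2\Big).
\]
Since $\xi_m\to0$, condition (P$_2$) holds.
\end{proof}

The proof of Theorem~\ref{thmnoise} uses only the boundedness and convergence of
the exact iterates. That theorem therefore remains valid with (C) and (P$_2$) in
place of (A) and (P$_1$).

\begin{example}
For $\alpha_n=(n+1)^{-a}$ and $\gamma_n=(n+1)^b$, with $a>0$ and $b\ge0$, condition
(P$_2$) means $b<a\le1-b$. The examples of \cite{ABH} use $a<b=1/2$. In every
$L^p$ space of dimension at least two, that choice fails for some pair of affine
accretive operators.
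\end{example}

Finally, we give a sufficient condition that requires no continuity at all. Its
proof carries the Hilbert space argument of \cite{Sul} over to uniformly convex
spaces.

\begin{theorem}\label{thm3}
Assume {\rm(B)}. If $\sum\alpha_n\tau_n=\infty$ and
$\alpha_n\tau_n/\delta_X(c\tau_n)\to0$ for all sufficiently small $c>0$, then
$x_n\to\xs$.
\end{theorem}

\begin{proof}
Note that $\eps_n\to0$. Take $w=\xs$ and $\eta>0$, and consider the indices $n$
with $c_n>\eta$. Along them $\|y_n-\xs\|$ is bounded away from zero. By \eqref{res}
and \eqref{as2}, so is $\max_i\|v_n^i\|$, apart from finitely many indices. Then
\eqref{loss2} and \eqref{dn} give $d_n\ge c\,\delta_X(c\tau_n)$ for these $n$, with
some small $c>0$. Hence $2\eps_n(c_n-\eta)-d_n\le0$ for all large $n$, whether or
not $c_n>\eta$. By \eqref{rec} and Lemma~\ref{seq}, $\limsup\lambda_n\le\eta$.
\end{proof}

Thus in $L^p$ with $1<p\le2$, the conditions $\alpha_n\gamma_n\to0$ and
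$\sum\alpha_n/\gamma_n=\infty$ suffice for all set-valued $m$-accretive systems.

\section{CONCLUSION}

For $\inf\gamma_n>0$, the implicit PIRM converges to $\xs$ for all inverse
uniformly accretive systems exactly under (P$_1$). In $L^p$ it does so for all
systems of $N\ge2$ operators satisfying C2 exactly under (P$_2$). In both cases
\eqref{nc} describes the admissible noise levels. Necessity refers to the whole
class of systems; a particular system may converge under weaker conditions. For
arbitrary set-valued operators we have only the sufficient condition of
Theorem~\ref{thm3}, and we do not know whether the exponent it gives in $L^p$,
$p>2$, is optimal.

\end{document}
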